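# Online Competitive Influence Maximization without Observing the Competitor

Claude

*Autonomous unpublished manuscript*

## Abstract

In online competitive influence maximization (OCIM), a learner repeatedly seeds its item in a network with unknown edge probabilities while a rival item spreads in the same network. Existing algorithms for OCIM need to see the rival's cascade. Zuo et al. (2022) asked what can be done when the learner sees only its own. We answer this question for three tie-breaking rules and three models of the competitor. In all nine cases we determine the best exponent $\gamma$ for which regret $\mathrm{poly}(n)\,T^{\gamma}$ against the optimal seed set is achievable. If the competitor's seeds are announced or drawn independently, the exponent is $1/2$ or $2/3$, and the tie-breaking rule can change it. If they are hidden and correlated, the exponent is $1$ under every rule. The $T^{2/3}$ upper bound holds on every network, with no identifiability assumption. It rests on a new property of competitive cascades: experiments with three seeds reveal the gradient of a convex potential, and this potential controls the nonlinearity of the rewards of all seed sets at once.

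## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network (Kempe et al., 2003). In its competitive version, the learner's item $A$ spreads alongside a rival item $B$, and each node adopts the item that reaches it first (Bharathi et al., 2007; Budak et al., 2011). Zuo et al. (2022) introduced the online problem, OCIM, in which the edge probabilities must be learned over $T$ rounds. They proved regret bounds of order $\sqrt T$ that are polynomial in the network size $n$.

These bounds require the outcomes of all edges triggered by either item. A firm can track its own referrals, but it rarely has its rival's records. Zuo et al. therefore posed the problem of learning from the edges triggered by $A$ alone. We call this *own-cascade feedback*.

This feedback takes the problem outside the theory of combinatorial semi-bandits. That theory charges the estimation error of an edge to the rounds in which the edge is observed. Here an edge can affect the reward in every round and never be observed. Treating every seed set as a separate arm gives regret of order $n^{k/2}\sqrt T$. It was not known whether any sublinear bound on the exact regret can be polynomial in both $n$ and $k$.

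**Table 1.** The optimal exponent $\gamma$ in regret bounds of the form $\mathrm{poly}(n)\,T^\gamma$ under own-cascade feedback.

| Competitor's seeds | $A>B$ | Proportional | $B>A$ |
|---|---|---|---|
| Known set or known product distribution | $1/2$ | $1/2$ | $2/3$ |
| Unknown product distribution | $2/3$ | $1/2$ | $2/3$ |
| Unknown correlated distribution | $1$ | $1$ | $1$ |

**Our Contributions.** We establish every entry of Table 1. The first two rows cover the competitor models of Zuo et al. (2022), where full feedback always gives exponent $1/2$.

Our main positive result is that both rows remain learnable with polynomial dependence on $n$ and $k$ (Theorems 4.1 and 4.2). The learner places a seed where the rival's cascade might start and counts the adopters that this seed takes away from another of its own seeds. The expected count is a partial derivative of a convex function of the hidden parameters (Theorem 3.3).

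Our main negative result is that the resulting exponent $2/3$ is optimal (Theorem 5.1). Under $B>A$ this is so even when the competitor uses one fixed, publicly known seed. Against an unknown competitor, winning all ties makes learning slower than sharing them. Finally, we show that independence of the hidden seeds is essential (Theorem 6.1).

The results concern statistical complexity. We compare with the exact optimum, which is NP-hard to compute, and our algorithm maximizes over all seed sets. We have not optimized the polynomial factors.

**Related Work.** Online influence maximization has been studied with edge-level feedback (Chen et al., 2016; Wang and Chen, 2017; Wen et al., 2017) and node-level feedback (Li et al., 2020; Zhang et al., 2022). Harada et al. (2026) obtain $\sqrt T$ regret for general non-monotone problems under semi-bandit feedback. None of these models contains an unobserved cascade. Under dominance tie-breaking the realized reward of $A$ is a coverage function. Against a stationary competitor, the efficient algorithm of Pasteris et al. (2024) therefore has $\sqrt T$ regret relative to a $(1-1/e)$ fraction of the optimum. That guarantee permits linear regret relative to the optimum itself.

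Our algorithm combines forced exploration with local linearization, as do Liu and Wang (2023). They assume a growth condition that identifies the parameter, and Theorem 4.1 is close in spirit to their result. No such condition holds in the setting of Theorem 4.2. We also use the weighted regression of He et al. (2022), and our gradient step is in the spirit of the matching loss of Auer et al. (1995).

The conflict between costly informative actions and cheap uninformative ones gives $T^{2/3}$ regret in sparse linear bandits (Hao et al., 2020). Simchowitz et al. (2016) hide a good $k$-set by limited independence, and Tajdini et al. (2024) prove lower bounds for general submodular rewards. Our lower bounds follow the same outline. The new difficulty is to realize the hidden set in a network of polynomial size, where the learner may seed any node and sees its whole cascade.

## 2 OCIM Formulation

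### 2.1 Competitive Independent Cascade Model

The network is a known simple directed graph $G=(V,E)$ with $n$ nodes and $m\ge1$ edges. Let $d=n+m$. In each round, every edge $e$ is independently *live* with probability $\mu_e$ and *blocked* otherwise. The seed sets $S$ of $A$ and $S_B$ of $B$ are activated at step $0$. A node activated at step $j$ passes its item along its live edges to inactive nodes at step $j+1$.

If both items reach a node at the same step, a tie-breaking rule applies. Under $A>B$ the node adopts $A$, and under $B>A$ it adopts $B$. Under the proportional rule it copies a uniformly random in-neighbor among those that reach it at that step, and a node seeded by both items tosses a fair coin.

Let $\mathrm{dist}$ denote distance along live edges. Induction along a shortest path gives the standard description of the dominance rules. A node $w$ with $\mathrm{dist}(S,w)<\infty$ adopts $A$ if and only if

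$$
\mathrm{dist}(S,w)\le \mathrm{dist}(S_B,w)\ \text{ under } A>B,\qquad \mathrm{dist}(S,w)< \mathrm{dist}(S_B,w)\ \text{ under } B>A. \tag{1}
$$

### 2.2 Own-Cascade Feedback

In round $t$ the learner chooses a set $S_t$ of at most $k$ seeds. It observes the nodes that adopt $A$ and the outcomes of all edges leaving them. These data also determine the step at which each such node adopted. The reward $R_t$ is the number of nodes that adopt $A$. We consider three competitors.

- A **known** competitor announces a vector $q^{(t)}\in[0,1]^V$ before round $t$, possibly depending on the past. It then seeds each node $u$ independently with probability $q^{(t)}_u$. A $0/1$ vector announces the seed set itself.
- An **unknown** competitor does the same with a fixed vector $q^{(t)}=q$ that is not announced.
- A **correlated** competitor draws $S_B$ in each round from a fixed, arbitrary, unknown distribution.

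Let $r_t(S)$ be the expected reward of $S$ in round $t$. The regret is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|S|\le k}r_t(S)-r_t(S_t)\Big).
$$

For a given rule and type of competitor, let $\mathrm{Reg}^*(n,k,T)$ be the minimax regret over instances with $n$ nodes. The *regret exponent* is the infimum of those $\gamma$ for which some polynomial $P$ satisfies $\mathrm{Reg}^*(n,k,T)\le P(n)T^\gamma$ for all $n,k,T$. It is at most $1$. It is at least $1/2$, because the case $k=1$ without competition contains the two-armed Bernoulli bandit. The notation $\tilde O$ hides powers of $\Lambda=\ln(4dT^2)$.

## 3 Properties of OCIM with Own-Cascade Feedback

We first identify the cases that have hidden parameters. We then prove two properties that allow learning without estimating those parameters. All proofs are in the Appendix.

### 3.1 Hidden Parameters

Suppose the learner seeds a single node $u$. If $u$ adopts $A$, the learner samples its out-edges. If it does not, the learner has detected a competitor seed. This experiment gives access to every unknown parameter in three cases: a known competitor under $A>B$, and a known or unknown competitor under the proportional rule. We call these the *direct* cases.

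The other three cases in the first two rows of Table 1 are *latent*. Under $B>A$, the out-edges of a node that $B$ always seeds are never seen. Under $A>B$, a seed adopts $A$ whether or not an unknown competitor also chose it. The second difficulty is a special case of the first.

**Lemma 3.1.** *Form $G^+$ by adding to $G$ a node $b$ and edges $(b,v)$ of probability $q_v$. Playing $S$ on $G^+$ under $B>A$ against $S_B=\{b\}$ gives the same law of feedback and reward as playing $S\setminus\{b\}$ on $G$ under $A>B$ against independent seeds with probabilities $q$.*

For the rest of this section the rule is $B>A$.

### 3.2 A Convex Potential

Let $\omega$ consist of $S_B$ and the outcomes of all edges whose tail is outside $S_B$. Given $\omega$, let $\rho(S,w)$ be the length of a shortest live path from $S$ to $w$ that contains no node of $S_B$, or $\infty$ if there is none. The edges through which $B$ can take $w$ from $A$ are

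$$
\Gamma(S,w)=\{(u,z)\in E:\ u\in S_B,\ \rho(z,w)<\rho(S,w)\}.
$$

For $\theta\in[0,\infty)^E$ define

$$
F(S;\theta)=\frac1n\,\mathbb E_\omega\sum_{w:\,\rho(S,w)<\infty}\exp\Big(-\sum_{e\in\Gamma(S,w)}\theta_e\Big),\qquad \Phi(\theta)=\sum_{s\in V}F(\{s\};\theta). \tag{2}
$$

The law of $\omega$ is held fixed as $\theta$ varies. Assume for now that all $\mu_e<1$, and put $\theta^*_e=-\ln(1-\mu_e)$.

**Lemma 3.2.** *The expected reward of $S$ is $nF(S;\theta^*)$. Moreover, for every law of $\omega$, every $S$ and all $\theta,\theta'$,*

$$
0\le F(S;\theta')-F(S;\theta)-\langle\nabla F(S;\theta),\theta'-\theta\rangle\le\langle\nabla\Phi(\theta)-\nabla\Phi(\theta'),\theta-\theta'\rangle. \tag{3}
$$

The right side of (3) does not depend on $S$. One quantity, defined by single seeds, bounds the linearization error of every seed set.

### 3.3 The Gradient Is Observable

Say that $w$ is *credited* to a seed $s$ if there is a live path $s=w_0,\dots,w_i=w$ on which each $w_j$ adopts $A$ at step $j$. A node may be credited to several seeds. For $s,u\in S$, let

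$$
Q_{s,u}(S)=\mathbb 1\{u\text{ does not adopt }A\}\cdot\#\{w:\ w\text{ is credited to }s\}.
$$

This number is determined by own-cascade feedback.

**Theorem 3.3.** *For every node $s$ and every edge $e=(u,z)$,*

$$
\mathbb E\,Q_{s,u}(\{s,u\})-\mathbb E\,Q_{s,u}(\{s,u,z\})=-n\,\frac{\partial F(\{s\};\theta)}{\partial\theta_e}\Big|_{\theta=\theta^*}.
$$

The seed at $u$ detects whether the competitor is there. The seed at $z$ imitates what the competitor would do if $e$ were live. The credit that $s$ loses is then exactly the set of adopters that are exposed to $e$.

## 4 Regret Upper Bounds

We propose one algorithm, OCIM-PL (Probe and Linearize), for all six direct and latent cases. It uses occasional probes to maintain an *anchor* in parameter space. It replaces the normalized reward $r_t(S)/n$ by its tangent at the anchor, written $a_t(S)+\langle\phi_t(S),\xi^*\rangle$, where $\xi^*$ is the unknown parameter. In the remaining rounds it runs a linear bandit algorithm that tolerates a total linearization error of $C$.

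> **Algorithm 1: OCIM-PL**
>
> **Input:** probing rate $\eta\le1/2$ and error budget $C\ge1$. Set $\beta=4\Lambda\sqrt d$, $H=I$, $y=0$.
>
> For $t=1,\dots,T$, compute $a_t$ and $\phi_t$, and do exactly one of the following.
>
> 1. With probability $\eta$, make a *seed probe*: play $\{u\}$ for a uniformly random node $u$.
> 2. With probability $\eta$, in the latent cases only, make a *gradient probe* (Section 4.2).
> 3. Otherwise play a set $S_t$ that maximizes $a_t(S)+\langle\phi_t(S),H^{-1}y\rangle+\beta\|\phi_t(S)\|_{H^{-1}}$. Put $x_t=\phi_t(S_t)$ and $\nu_t=\min\{1,\sqrt d/(C\|x_t\|_{H^{-1}})\}$. Add $\nu_tx_tx_t^\top$ to $H$, and add $\nu_tx_t(R_t/n-a_t(S_t))$ to $y$.

For $e=(u,v)$, let $\hat\mu^{(t)}_e$ be the mean outcome of $e$ in the earlier seed probes of $u$ in which $u$ adopted $A$. For a known competitor let $\hat q^{(t)}=q^{(t)}$. Otherwise let $\hat q^{(t)}_u$ be the fraction of earlier seed probes of $u$ in which $u$ did not adopt $A$. Under the proportional rule this fraction is doubled and capped at $1$. Empty averages are $0$.

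### 4.1 The Direct Cases

Here $\xi^*$ is $\mu$ for a known competitor and $(\mu,q)$ for an unknown one. The anchor is the corresponding estimate from the seed probes.

**Theorem 4.1.** *In the direct cases, OCIM-PL with suitable $\eta$ and $C$ has $\mathrm{Reg}(T)=\tilde O\big((nd)^{3/2}\sqrt T\big)$.*

About $\sqrt T$ probes give accuracy $T^{-1/4}$. This is too coarse for choosing seeds. However, the linearization error is quadratic in the accuracy, and the linear part can be learned from rewards.

### 4.2 The Latent Cases

By Lemma 3.1 we may assume $B>A$. Now $\xi^*=\theta^*$. Let $\hat F_t$ and $\hat\Phi_t$ be the functions (2) with $\omega$ drawn according to $(\hat q^{(t)},\hat\mu^{(t)})$. Given the anchor $\theta_t$, put

$$
\phi_t(S)=\nabla\hat F_t(S;\theta_t),\qquad a_t(S)=\hat F_t(S;\theta_t)-\langle\phi_t(S),\theta_t\rangle .
$$

A gradient probe draws a node $s$, an edge $e=(u,z)$ and a sign $\sigma$, independently and uniformly. It plays $S_t=\{s,u\}$ if $\sigma=1$ and $S_t=\{s,u,z\}$ if $\sigma=-1$. It then sets $\zeta_t=(2m/\eta)\,\sigma\,Q_{s,u}(S_t)\,\mathbf 1_e$, where $\mathbf 1_e$ is a coordinate vector. In all other rounds $\zeta_t=0$. Starting from $\theta_1=0$, the anchor is updated in every round by

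$$
\theta_{t+1}=\mathrm{Proj}_{[0,\Lambda]^E}\big(\theta_t-\alpha(\nabla\hat\Phi_t(\theta_t)+\zeta_t)\big),\qquad \alpha=\frac1n\sqrt{\frac{\eta}{mT}}. \tag{4}
$$

**Theorem 4.2.** *In the latent cases, regret $\tilde O(n^2d^2T^{2/3})$ is achievable for every $k$. For $k\ge3$ it is achieved by OCIM-PL with suitable $\eta$ and $C$.*

The anchor need not converge to $\theta^*$. The quantity that online gradient descent controls is precisely the right side of (3), and nothing more is needed. For small $k$ we use the following generic bound.

**Proposition 4.3.** *In all nine cases, regret $\tilde O\big(n\sqrt{d\,n^kT}\big)$ is achievable.*

## 5 Regret Lower Bound

The exponent in Theorem 4.2 cannot be improved.

**Theorem 5.1.** *For every $k\ge2$ there are $c_k>0$ and $n_k$ such that, in each latent case, for all $n\ge n_k$ and all $T$,*

$$
\mathrm{Reg}^*(n,k,T)\ge c_k\min\big\{T^{2/3},\sqrt{n^kT}\big\}.
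$$

*Under $B>A$ this holds for a competitor with a single fixed seed that is known to the learner.*

Theorem 4.2 and Proposition 4.3 match this bound at every horizon, up to $c_k$, logarithms and a factor $n^6$. To obtain the exponent, take $T=n^{3k}$. A bound $O(n^aT^\gamma)$ then forces $2k\le a+3k\gamma$ for every $k$, so $\gamma\ge2/3$.

The proof builds a network with order $n^k$ nearly optimal seed sets. One of them is better than the rest by order $\delta$. The others all produce exactly the same feedback law, even those that share $k-1$ seeds with the best set. Any other seed set may be informative, but it costs a constant and carries only $O(\delta^2)$ information. The choice $\delta\approx T^{-1/3}$ gives the bound.

## 6 Extension to Correlated Seed Distributions

The exponential form in (2) comes from independence. Without independence there is no sublinear regret bound that is polynomial in $n$.

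**Theorem 6.1.** *For every $k\ge2$ there are $c_k>0$ and $n_k$ such that, against a correlated competitor and under each of the three rules, for all $n\ge n_k$ and all $T$,*

$$
\mathrm{Reg}^*(n,k,T)\ge c_k\min\big\{T/n,\sqrt{n^{k-1}T}\big\}.
$$

*This holds even if all edge probabilities are known and the competitor uses $k^2$ seeds.*

At $T=n^{k+1}$ the bound is $c_kn^k$. A bound $O(n^aT^\gamma)$ thus forces $k\le a+(k+1)\gamma$ for every $k$, so the exponent is $1$. This completes Table 1.

In the construction, the competitor places one seed in each of $k^2$ parts of the network. The learner can inspect only $k$ parts per round, and any $k$ parts look uniformly random.

## 7 Conclusion and Future Work

We have determined the regret exponent of OCIM with own-cascade feedback in nine settings. A learner can compete with the optimal seed set without seeing its rival's cascade, provided the rival's seeds are announced or independent. The exponent rises from $1/2$ to $2/3$ exactly when tie-breaking can hide a parameter from direct sampling.

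The optimal polynomial factors remain open. So does the question of whether Theorem 4.2 can be achieved with polynomially many calls to an offline oracle that optimizes for fixed parameters. It would also be useful to know whether the activation times of $A$ suffice, without edge outcomes.

# Appendix

## A Proofs for Section 3

**Proof of Lemma 3.1.** Let $Z$ be the set of heads of the live edges leaving $b$. It contains each $v$ independently with probability $q_v$, and $\mathrm{dist}(b,w)=1+\mathrm{dist}(Z,w)$ for $w\ne b$. By (1), such a node $w$ adopts $A$ in $G^+$ exactly when $\mathrm{dist}(S\setminus\{b\},w)$ is finite and at most $\mathrm{dist}(Z,w)$. This is the condition for $A>B$ on $G$ with competitor seeds $Z$. The node $b$ never adopts $A$, so its edges are never observed. ∎

**Proof of Lemma 3.2.** A node of $S_B$ has $\rho(S,\cdot)=\infty$ and does not adopt $A$. For $w\notin S_B$, cutting a path at its last node in $S_B$ gives

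$$
\mathrm{dist}(S_B,w)=1+\min\{\rho(z,w):\ (u,z)\text{ is live},\ u\in S_B\}.
$$

If $\mathrm{dist}(S,w)<\mathrm{dist}(S_B,w)$, a shortest path from $S$ to $w$ avoids $S_B$, so $\mathrm{dist}(S,w)=\rho(S,w)$. In general $\mathrm{dist}(S,w)\le\rho(S,w)$. Hence (1) gives

$$
w\text{ adopts }A\iff \rho(S,w)<\infty\text{ and all edges of }\Gamma(S,w)\text{ are blocked}, \tag{5}
$$

and adoption then occurs at step $\rho(S,w)$. Given $\omega$, the edges leaving $S_B$ are independently blocked with probabilities $e^{-\theta^*_e}$. This proves the formula for the reward.

For a differentiable $f$, write $D_f=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle$. This is linear in $f$ and nonnegative for convex $f$. Every summand in (2) is convex, which gives the first inequality in (3).

Fix $\omega$ and $w$ with $\rho(S,w)<\infty$, and choose $s\in S$ with $\rho(s,w)=\rho(S,w)$. Then $\Gamma(S,w)=\Gamma(\{s\},w)$. So the summand of $F(S;\cdot)$ for $w$ is one of the summands of $\Phi$ for $w$, and $D_{F(S;\cdot)}\le D_\Phi$. Add to $D_\Phi$ the same nonnegative expression with $\theta$ and $\theta'$ exchanged. The sum is the right side of (3). ∎

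**Proof of Theorem 3.3.** We claim that $w$ is credited to $s\in S$ if and only if

$$
\rho(s,w)=\rho(S,w)<\infty\quad\text{and all edges of }\Gamma(\{s\},w)\text{ are blocked}. \tag{6}
$$

Suppose $w$ is credited through a path of length $i$. The path avoids $S_B$, so $\rho(s,w)\le i=\rho(S,w)\le\rho(s,w)$. Thus $\Gamma(\{s\},w)=\Gamma(S,w)$, and these edges are blocked by (5).

Conversely, assume (6), and let $s=w_0,\dots,w_i=w$ be a shortest live path avoiding $S_B$. Then $\rho(S,w_j)=j$, since otherwise $\rho(S,w)<i$. Also $\rho(z',w_j)<j$ implies $\rho(z',w)<i$, so $\Gamma(S,w_j)\subseteq\Gamma(\{s\},w)$. By (5), each $w_j$ adopts $A$ at step $j$. This proves the claim.

The seed $u$ fails to adopt $A$ exactly when $u\in S_B$, and then $\rho(u,\cdot)=\infty$. Run the two seed sets on the same realization, and suppose $u\in S_B$. By (6), a node is credited to $s$ under $\{s,u\}$ exactly when $\rho(s,w)<\infty$ and $\Gamma(\{s\},w)$ is blocked. Under $\{s,u,z\}$ there is the additional condition $\rho(s,w)\le\rho(z,w)$. Therefore, on every realization,

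$$
Q_{s,u}(\{s,u\})-Q_{s,u}(\{s,u,z\})=\sum_{w:\,\rho(s,w)<\infty}\mathbb 1\{e\in\Gamma(\{s\},w)\}\,\mathbb 1\{\Gamma(\{s\},w)\text{ is blocked}\},
$$

where both sides vanish if $u\notin S_B$. Take the expectation given $\omega$, and then over $\omega$. The result is $-n$ times the derivative of $F(\{s\};\cdot)$ with respect to $\theta_e$ at $\theta^*$. ∎

## B Proofs for Section 4

### B.1 Two Lemmas

Define the linearization error by $c_t=\max_{|S|\le k}|r_t(S)/n-a_t(S)-\langle\phi_t(S),\xi^*\rangle|$. The first lemma is the argument of He et al. (2022), adapted to our setting.

**Lemma B.1.** *Suppose $\xi^*$ has dimension at most $d$, $\|\xi^*\|_\infty\le\Lambda$, and $\|\phi_t(S)\|_\infty\le1$. If $\sum_tc_t\le C$ with probability $1-O(1/T)$, then*

$$
\mathrm{Reg}(T)\le 2n\eta T+\tilde O\big(nd(\sqrt T+C)\big).
$$

*Proof.* Probes cost at most $2n\eta T$ in expectation. All sums below run over the other rounds. Let $H_t,y_t$ be the values at the start of round $t$, and let $b_t=\|x_t\|_{H_t^{-1}}$. Since $\|x_t\|_2^2\le d$, we always have $\ln\det H\le d\ln(1+T)\le d\Lambda$.

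The noise $\epsilon_t=(R_t-r_t(S_t))/n$ is conditionally centered and $1$-sub-Gaussian. Apply Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) to the vectors $\sqrt{\nu_t}x_t$. With probability at least $1-1/T$, for all $t$,

$$
\Big\|\sum_{j<t}\nu_j\epsilon_jx_j\Big\|^2_{H_t^{-1}}\le\ln\det H_t+2\ln T\le2d\Lambda,\qquad \sum_t\min\{1,\nu_tb_t^2\}\le2d\Lambda .
$$

Assume this event and $\sum_t c_t\le C$. We have $\nu_j\|x_j\|_{H_t^{-1}}\le\nu_jb_j\le\sqrt d/C$ for $j<t$. Separating noise, linearization error and regularization gives

$$
\|H_t^{-1}y_t-\xi^*\|_{H_t}\le\sqrt{2d\Lambda}+\sqrt d+\Lambda\sqrt d\le\beta .
$$

So the index of any set $S$ is at least $r_t(S)/n-c_t$, and the index of $S_t$ is at most $r_t(S_t)/n+c_t+2\beta b_t$. The regret of round $t$, divided by $n$, is thus at most $2c_t+\min\{1,2\beta b_t\}$.

Over rounds with $\nu_t=1$, the last term sums to at most $2\beta\sqrt{2d\Lambda T}$ by Cauchy–Schwarz. If $\nu_t<1$, then $b_t=(C/\sqrt d)\nu_tb_t^2$. Over these rounds it sums to at most $(2\beta C/\sqrt d)\cdot2d\Lambda$. The failure events add $O(n)$ to the regret. ∎

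Let $\pi_{t,u}$ be the probability that a seed at $u$ adopts $A$ in round $t$. It equals $1$, $1-q^{(t)}_u/2$ and $1-q^{(t)}_u$ under $A>B$, the proportional rule and $B>A$, respectively. Put $\Pi_{t,u}=1+\sum_{j<t}\pi_{j,u}$ and $\kappa=16n\Lambda/\eta$.

**Lemma B.2.** *Consider a direct case or a latent case with $B>A$. With probability at least $1-1/T$, for all $t$, all nodes $u$ and all edges $e$ leaving $u$,*

$$
|\hat\mu^{(t)}_e-\mu_e|\le\sqrt{\kappa/\Pi_{t,u}},\qquad|\hat q^{(t)}_u-q^{(t)}_u|\le\sqrt{\kappa/t}.
$$

*Proof.* The successive samples used for each estimate are i.i.d. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2T)$ every estimate based on $N\ge1$ samples has error at most $2\sqrt{\Lambda/N}$.

For adapted Bernoulli variables $X_j$ with conditional means $p_j$, with probability at least $1-e^{-\Lambda}$ we have $\sum_{j<t}X_j\ge\frac12\sum_{j<t}p_j-\Lambda$ for all $t$ (Dann et al., 2017, Lemma F.4). Apply this to the at most $2n$ sample counts. For edges leaving $u$ it gives $N\ge\frac{\eta}{2n}(\Pi_{t,u}-1)-\Lambda$.

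If $\Pi_{t,u}\ge8n\Lambda/\eta$, then $N\ge\eta\Pi_{t,u}/(4n)$, and the first bound follows. Otherwise that bound exceeds $1$. The same argument with $t$ in place of $\Pi_{t,u}$ applies to $\hat q$. ∎

### B.2 Proof of Theorem 4.1

The normalized reward is a multilinear function of the unknown parameters, with values in $[0,1]$ on the unit cube. Its first partial derivatives lie in $[-1,1]$ and its second partial derivatives lie in $[-2,2]$. By Taylor's theorem, $c_t$ is at most the squared $\ell_1$ distance from the anchor to $\xi^*$.

In the direct cases $\Pi_{t,u}\ge t/2$, so Lemma B.2 gives $c_t\le2d^2\kappa/t$. We may take $C=2d^2\kappa(1+\ln T)=\tilde O(nd^2/\eta)$. Lemma B.1 yields

$$
\mathrm{Reg}(T)=\tilde O\big(n\eta T+nd\sqrt T+n^2d^3/\eta\big).
$$

Choose $\eta=\sqrt{nd^3/T}$. If this exceeds $1/2$, the trivial bound $nT$ suffices. ∎

### B.3 Proof of Proposition 4.3

With $K$ actions, $N$ experts and rewards in $[0,1]$, Exp4 has expected regret $O(\sqrt{KT\ln N})$ relative to every fixed expert (Auer et al., 2002). Here $K\le2n^k$.

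For an unknown or correlated competitor, use the fixed seed sets as experts. For a known competitor, use one expert for each $\mu'$ in a grid of mesh $1/(dT)$. This expert plays an optimal set for $(\mu',q^{(t)})$. By coupling, replacing $\mu$ with $\mu'$ changes each expected reward by at most $n\|\mu-\mu'\|_1$. So the nearest expert loses at most $2n$ in total. In both cases $\ln N=\tilde O(d)$. ∎

### B.4 Proof of Theorem 4.2

Proposition 4.3 covers $k\le2$, and Lemma 3.1 reduces the case $A>B$ to $B>A$. So assume $k\ge3$ and $B>A$. Set $\eta=nd^2T^{-1/3}$. We may assume $\eta\le1/2$, since otherwise the bound $nT$ suffices. Note that $\eta T\ge1$.

We may also assume $\theta^*\in[0,\Lambda]^E$. Indeed, cap every $\mu_e$ at $1-e^{-\Lambda}$. Under the natural coupling, some edge outcome in the $T$ rounds changes with probability at most $mTe^{-\Lambda}\le1/T$. Each expected reward changes by at most $nme^{-\Lambda}$. So the regret changes by $O(n)$.

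Let $F_t,\Phi_t$ denote (2) under the true law of $\omega$ in round $t$. Let $\mathbb E_t$ denote expectation given the past and $q^{(t)}$.

**Step 1: the law of $\omega$.** Let $\varepsilon_t$ be the total variation distance between the true and estimated laws of $\omega$. Couple the competitor's seeds first, and then the edges whose tails are not seeds. This gives

$$
\varepsilon_t\le\|\hat q^{(t)}-q^{(t)}\|_1+\sum_{e=(u,v)}\pi_{t,u}\,|\hat\mu^{(t)}_e-\mu_e| .
$$

Since $\Pi_{t,u}\ge\sum_{j\le t}\pi_{j,u}$, we have $\sum_t\pi_{t,u}/\sqrt{\Pi_{t,u}}\le2\sqrt T$. On the event of Lemma B.2,

$$
\sum_t\varepsilon_t\le2d\sqrt{\kappa T}=\tilde O\big(d\sqrt{nT/\eta}\big). \tag{7}
$$

For fixed $\omega$, the integrand of $F$ lies in $[0,1]$ and its partial derivatives lie in $[-1,0]$. Hence $\|\phi_t(S)\|_\infty\le1$, $|F_t-\hat F_t|\le\varepsilon_t$, and $\|\nabla\Phi_t-\nabla\hat\Phi_t\|_\infty\le n\varepsilon_t$.

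**Step 2: the linearization error.** Theorem 3.3 gives $\mathbb E_t\zeta_t=-\nabla\Phi_t(\theta^*)$. So the vector $g_t=\nabla\hat\Phi_t(\theta_t)+\zeta_t$ has mean $\mathbb E_tg_t=\nabla\hat\Phi_t(\theta_t)-\nabla\Phi_t(\theta^*)$. Apply (3) under the estimated law, with $\theta=\theta_t$ and $\theta'=\theta^*$:

$$
\begin{aligned}
c_t&\le\varepsilon_t+\langle\nabla\hat\Phi_t(\theta_t)-\nabla\hat\Phi_t(\theta^*),\theta_t-\theta^*\rangle\\
&\le(1+nm\Lambda)\,\varepsilon_t+\langle\mathbb E_tg_t,\theta_t-\theta^*\rangle.
\end{aligned}\tag{8}
$$

**Step 3: gradient descent.** The update (4) satisfies the deterministic inequality (Zinkevich, 2003)

$$
\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\frac{m\Lambda^2}{2\alpha}+\frac\alpha2\sum_t\|g_t\|_2^2 .
$$

We have $\|\nabla\hat\Phi_t\|_2^2\le n^2m$ and $\|\zeta_t\|_2\le2nm/\eta$. With probability at least $1-e^{-\Lambda}$ there are at most $2\eta T+\Lambda$ gradient probes. Then $\sum_t\|g_t\|_2^2=\tilde O(n^2m^2T/\eta)$, and the right side is $\tilde O(nm^{3/2}\sqrt{T/\eta})$.

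The martingale differences $\langle\mathbb E_tg_t-g_t,\theta_t-\theta^*\rangle$ are bounded by $4nm\Lambda/\eta$. Their conditional variances are at most $4n^2m^2\Lambda^2/\eta$. By Freedman's inequality and $\eta T\ge1$, their sum is $\tilde O(nm\sqrt{T/\eta})$ with probability at least $1-1/T$.

**Step 4: conclusion.** Combine Step 3 with (7) and (8). With probability $1-O(1/T)$ we have $\sum_tc_t\le C$, for a value $C=\tilde O(n^{3/2}d^2\sqrt{T/\eta})$ that depends only on $n,m,T$. Lemma B.1 gives

$$
\mathrm{Reg}(T)=\tilde O\big(n\eta T+n^{5/2}d^3\sqrt{T/\eta}\big)=\tilde O(n^2d^2T^{2/3}).\qquad∎
$$

## C Proof of Theorem 5.1

### C.1 Common Tools

The following tools are also used in Appendix D. Edges have probability $1$ unless stated otherwise.

**Regular sets.** Each construction has a core graph with $n_0$ nodes. The core contains $k$ disjoint *blocks* of *terminals*, which have no in-edges and are never seeded by $B$. For each block we add $n_0+k+1$ leaves, with an edge from every terminal of the block to each leaf. We then pad the graph with isolated nodes.

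A seed set is *regular* if it consists of one terminal from each block. A regular set earns at least $k(n_0+k+1)$. An irregular set misses a block and earns at most $(k-1)(n_0+k+1)+n_0+k$. So each irregular play has regret at least $1$.

**A two-valued average.** For $u,v\in\{1,2\}$ put $\psi_0(u,v)=v$ and $\psi_1(u,v)=2u-v$. Both values lie in $\{0,1,2,3\}$. For a subspace $W\subseteq\mathbb F_2^\ell$ and a vector $z$,

$$
\frac1{|W^\perp|}\sum_{y\in W^\perp}\psi_{\langle z,y\rangle}(u,v)=\begin{cases}v,&z\in W,\\ u,&z\notin W.\end{cases} \tag{9}
$$

Indeed, $\langle z,\cdot\rangle$ vanishes on $W^\perp$ in the first case and is balanced on $W^\perp$ in the second.

**A testing lemma.** For $p,p'\in[1/4,1/2]$, the divergence between the corresponding Bernoulli laws is at most $(p-p')^2/(p'(1-p'))\le6(p-p')^2$.

**Lemma C.1.** *Consider $K\ge9$ instances on one graph, and let $\delta\le\frac1{10}\sqrt{K/T}$ and $\Delta\le1$. Each instance has a family of good regular sets, and these families are disjoint. Every other regular set has regret at least $\Delta$. Suppose each seed set has a reference feedback law, whose KL divergence to its law in any given instance is zero if the set is regular and not good, and at most $6\delta^2$ otherwise. Then every learner has regret at least $\min\{\Delta T/4,\ 1/(200\delta^2)\}$ on some instance. If the divergence is also zero for irregular sets, the bound is $\Delta T/4$.*

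*Proof.* Stop the interaction when the learner is about to exceed $J=1/(100\delta^2)$ irregular plays. Let $\mathbb P_0$ be the law of the stopped history under the reference feedback. By disjointness, there is an instance whose good sets are played at most $T/K$ times in expectation under $\mathbb P_0$. Let $\mathbb P_1$ be the law under this instance.

Let $\mathcal E$ be the event that the interaction is not stopped and at least $T/2$ plays are good. Markov's inequality gives $\mathbb P_0(\mathcal E)\le2/9$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le6\delta^2(J+T/K)\le0.12$. By Pinsker's inequality, $\mathbb P_1(\mathcal E)\le2/9+\sqrt{0.06}<1/2$. Outside $\mathcal E$ the regret is at least $\min\{J,\Delta T/2\}$. For the last statement, use the same argument without stopping. ∎

### C.2 The Construction

We treat an unknown competitor under $A>B$. Lemma 3.1 then gives both cases with $B>A$, since $S_B=\{b\}$ is allowed for both a known and an unknown competitor.

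Let $X=\mathbb F_2^\ell\setminus\{0\}$, $M=2^{2k-1}$, $h=1/(kM)$, and $0<\delta\le1/10$. Write $|x|$ for the sum of the coordinates of $x$. An edge of *hazard* $a$ has probability $1-e^{-a}$. The core has a target node $w$ with no out-edges, and the following parts.

1. **Relays** $(j,y,c)$ for $j\in[k]$, $y\in\mathbb F_2^\ell$ and $c\in\mathbb F_2$.
2. **Terminals** $(j,s)$ for $s\in X$, forming block $j$. The terminal $(j,s)$ points to the relays $(j,y,c)$ with $\langle s,y\rangle=1$. It also points into a shared path that reaches $w$ at distance $5$ from the terminal.
3. **Sources** $[j,a]$ for $a\in X$. The source $[j,a]$ points to a private node, which points to the relays $(j,y,c)$ with $\langle a,y\rangle=c$.
4. **Hubs** $(u,v)\in\{1,2\}^k\times\{1,2\}^k$ with $|v|\equiv k\pmod 2$. There are $M$ hubs. The edge from the relay $(j,y,c)$ to the hub $(u,v)$ has hazard $2^{1-\ell}h\,\psi_c(u_j,v_j)$.
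5. **Exits.** Each hub has a *shortcut* edge to $w$ of probability $\lambda=\delta/M$. Each hub also points to a shared node $g$, which points to $w$.
6. **Noise.** A node $o$ has a private path of length $4$ to $w$.

There is one instance for each $z\in X^k$. Its competitor seeds every source $[j,z_j]$ with probability $1$, and seeds $o$ with probability $1/2$. We identify regular sets with vectors $s\in X^k$. The only good set is $s=z$.

The core has $O(k2^\ell+4^k)$ nodes. For large $n$, take the largest $\ell$ that fits. The number of instances then satisfies $K=|X|^k=\Omega_k(n^k)$ and $K\ge9$.

### C.3 Only One Bit Is Informative

Give sources, their private nodes, relays, hubs and $g$ the levels $0,1,2,3,4$. Give the nodes of the noise path, other than $w$, the levels $0,1,2,3$. Every path into one of these nodes has length at most its level. Every path into it from a competitor seed has length exactly its level. The only other node that $B$ can reach is $w$.

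By (1), for any $S$, every node other than $w$ that is reachable from $S$ along live edges adopts $A$. So the feedback consists of this exploration, whose law does not depend on $z$, and one bit saying whether $w$ adopts $A$.

All paths into $w$ have length at most $5$, and those from $S_B$ have length at least $4$. The exploration therefore determines the bit unless $\mathrm{dist}(S,w)=5$. In that case $w$ adopts $A$ exactly when $o\notin S_B$ and no hub reachable from $S_B$ has a live shortcut. Every explored shortcut is then blocked, and the others are independent of the exploration. The conditional probability that $w$ adopts $A$ thus lies in $[(1-\delta)/2,1/2]$.

For irregular sets we use the reference probability $1/2$. The divergence is at most $6\delta^2$.

### C.4 Regular Sets

Let $s$ be regular. It reaches the hub $(u,v)$ with probability $1-e^{-2h|u|}$, independently across hubs. So the expected number of adopters other than $w$ does not depend on $s$. The probability that $s$ reaches no hub also does not depend on $s$, and it is at least $e^{-4kMh}=e^{-4}$.

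If $s$ reaches a hub, it does so at step $2$, and it wins $w$ by step $4$. Otherwise $\mathrm{dist}(s,w)=5$, and all edges leaving the relays of $s$ are blocked. The competitor can then use only the relays $(j,y,\langle z_j,y\rangle)$ with $\langle s_j,y\rangle=0$. By (9) with $W=\{0,s_j\}$, their total hazard into the hub $(u,v)$ is $h|x|$, where

$$
x_j=v_j\ \text{ if }s_j=z_j,\qquad x_j=u_j\ \text{ if }s_j\ne z_j .
$$

The conditional probability that $w$ adopts $A$ is therefore

$$
p_z(s)=\frac12\prod_{(u,v)}\big(1-\lambda+\lambda e^{-h|x|}\big).
$$

If $s\ne z$, then $x$ uses only a proper subset of the coordinates of $v$. As $(u,v)$ ranges over the hubs, $x$ takes each value in $\{1,2\}^k$ equally often. So $p_z(s)$ equals a constant $p_0$ that depends on neither $s$ nor $z$. We use $p_0$ as the reference probability for all regular sets. The divergence is zero for $s\ne z$ and at most $6\delta^2$ for $s=z$.

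If $s=z$, then $x=v$ has density $1+(-1)^{|x|-k}$ relative to the uniform law on $\{1,2\}^k$. Put $\lambda'=\lambda/(1-\lambda)$ and $a_i=\big((e^{-ih}-e^{-2ih})/2\big)^k$. With $x$ uniform, expanding the logarithm gives

$$
\ln\frac{p_z(z)}{p_0}=M\,\mathbb E_x\Big[(-1)^{|x|-k}\ln\big(1+\lambda'e^{-h|x|}\big)\Big]=M\sum_{i\ge1}\frac{(-1)^{i-1}}{i}(\lambda')^ia_i .
$$

We have $a_i\le i^ka_1$, $i\le2^{i-1}$ and $2^{k-1}\lambda'\le1/5$. So the terms of the sum with $i\ge2$ have total absolute value at most $\lambda'a_1\sum_{i\ge2}5^{1-i}=\lambda'a_1/4$. Hence $\ln(p_z(z)/p_0)\ge\delta a_1/2$. Since $p_0\ge1/4$, this gives $p_z(z)-p_0\ge\delta a_1/8$.

Every regular set other than $z$ thus has regret at least $\Delta=e^{-4}a_1\delta/8$, where $a_1>0$ depends only on $k$. Apply Lemma C.1 with $\delta=\frac1{10}\min\{T^{-1/3},\sqrt{K/T}\}$. Then $1/(200\delta^2)\ge T^{2/3}/2$ and $\Delta T=\Omega_k(\min\{T^{2/3},\sqrt{KT}\})$. ∎

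## D Proof of Theorem 6.1

**The graph.** Let $\mathbb F$ be a field of size $D=2^{\ell-1}\ge k^2$. Fix an injection $a\mapsto\bar a$ from $\mathbb F$ into $\mathbb F_2^\ell\setminus\{0\}$. There are $k^2$ *slots* $i=(j,l)\in[k]^2$, and the slot $(j,l)$ belongs to block $j$. The core has a target $w$ with no out-edges, and the following parts.

1. Slot $i$ has **relays** $(i,y,c)$ for $y\in\mathbb F_2^\ell$ and $c\in\{1,2,3\}$. Each relay has an edge to $w$ that is blocked with probability $2^{-1/(k^2D)}$.
2. Slot $i$ has **sources** $[i,a,u,v]$ for $a\in\mathbb F$ and $u,v\in\{1,2\}$. Each source points to a private node in the slot, which points to the relays $(i,y,c)$ with $c\le\psi_{\langle\bar a,y\rangle}(u,v)$.
3. Block $j$ has **terminals** $(j,s)$ for $s\in\mathbb F^k$. For each $l$, the terminal points to the relays $((j,l),y,c)$ with $\langle\bar s_l,y\rangle=1$. It also points into a shared path that reaches $w$ at distance $4$ from the terminal.

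Regular sets correspond to vectors $s\in\mathbb F^{k^2}$. The core has $O(kD^k+k^2D)$ nodes. For large $n$, take the largest $D$ that fits. Then $D^k\le n$ and $D^k=\Omega_k(n)$.

**The instances.** Let $\mathcal C\subseteq\mathbb F^{k^2}$ be the Reed–Solomon code obtained by evaluating the polynomials of degree below $k$ at $k^2$ distinct points. Any $k$ coordinates of a uniform element of any coset of $\mathcal C$ are independent and uniform. There is one instance for each coset $\mathcal Z$, so $K=D^{k^2-k}=\Omega_k(n^{k-1})$ and $K\ge9$. The good sets of this instance are the elements of $\mathcal Z$.

Fix $\varepsilon\in(0,1]$. In each round the competitor independently draws

- $z$ uniformly from $\mathcal Z$;
- $u$ uniformly from $\{1,2\}^{k^2}$;
- $v\in\{1,2\}^{k^2}$ with density $1+\varepsilon\prod_i(3-2v_i)$ relative to the uniform law.

It seeds the sources $[i,z_i,u_i,v_i]$. Every proper subset of the coordinates of $v$ is uniform.

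**What the feedback depends on.** Fix a seed set $S$. Call a slot *inspected* if $S$ contains one of its relays, sources or private nodes. For an uninspected slot $i=(j,l)$, let $W_i$ be the span of the vectors $\bar s_l$ over the terminals $(j,s)\in S$. Put $x_i=v_i$ if $\bar z_i\in W_i$, and $x_i=u_i$ otherwise.

In such a slot, $A$ takes the relays with $y\notin W_i^\perp$ at step $1$. By (9), $B$ takes exactly $|W_i^\perp|\,x_i$ further relays at step $2$. These relays affect the feedback only through their edges to $w$, which are unobserved and identically distributed. So under each tie-breaking rule, the conditional law of the feedback depends only on $(z_i,u_i,v_i)$ for inspected slots and on $x_i$ for the other slots.

**Irregular sets reveal nothing.** Suppose $S$ is irregular and contains $f$ nodes that are not terminals. At most $f\le k$ slots are inspected. At least $\max\{f,1\}$ blocks have no terminal in $S$, and since $k\ge2$ these blocks have more than $f$ slots. So some uninspected slot $i_0$ has $W_{i_0}=\{0\}$, and hence $x_{i_0}=u_{i_0}$.

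The coordinate $v_{i_0}$ therefore plays no role. Given $z$, the pairs $(u_i,v_i)$ of inspected slots and the values $x_i$ of the other slots are jointly uniform. The at most $k$ inspected coordinates of $z$ are also uniform, whatever the coset. So the feedback has the same law in all instances, and we take this law as the reference.

**Regular sets.** A regular set $s$ inspects no slot and meets no tie. It takes $3Dk^2$ relays. With probability $7/8$ one of their edges is live, and $w$ adopts $A$ at step $2$. Otherwise $w$ adopts $A$ at step $4$ unless $B$ reaches it at step $3$. Since $|W_i^\perp|=D$, the conditional probability that $w$ adopts $A$ is

$$
p_{\mathcal Z}(s)=\mathbb E\,2^{-|x|/k^2}\in[1/4,1/2].
$$

Given any $z\ne s$, the vector $x$ is uniform. Given $z=s$, it equals $v$. Let $p_0$ be the value of the expectation for uniform $x$, and use it as the reference probability. Then

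$$
p_{\mathcal Z}(s)=p_0+\varepsilon\,a_*D^{-k}\,\mathbb 1\{s\in\mathcal Z\},\qquad a_*=\Big(\frac{2^{-1/k^2}-2^{-2/k^2}}{2}\Big)^{k^2}>0 .
$$

Choose $\varepsilon$ so that $\delta=\varepsilon a_*D^{-k}$ equals $\min\{a_*D^{-k},\frac1{10}\sqrt{K/T}\}$. All regular sets have the same number of adopters other than $w$. So every regular set outside $\mathcal Z$ has regret $\Delta=\delta/8$. The last statement of Lemma C.1 gives regret at least

$$
\delta T/32=\Omega_k\big(\min\{T/n,\sqrt{n^{k-1}T}\}\big).\qquad∎
$$
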